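\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Sparse Random Projections Reach the Exact Optimal Dimension\\ for Every Subspace Dimension and High Confidence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sub-Poissonian tail bound of Skorski shows that sparse random projections preserve the length of one vector in the optimal dimension $(4+o(1))\eps^{-2}\log(1/\delta)$. This work proves an explicit bound of that type for all vectors of a $d$-dimensional subspace at once. For $d=1$ it implies the earlier theorem and removes its side conditions. For general $d$ it gives the dimension $(4+o(1))\mu/\eps^2$, where $\mu$ solves $\int_{d-1}^{\mu}\sqrt{1-(d-1)/t}\,dt=\log(2d/\delta)$, as soon as the column sparsity grows faster than $\log(2d/\delta)/\eps$. As $\eps,\delta\to0$, no random matrix, sparse or dense, does better, whatever the relation between $d$ and $\delta$. The proof bounds the tail exponent by the area of an explicit planar region.
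\end{abstract}

\section{Introduction}

\subsection{Contribution}

The Johnson--Lindenstrauss Lemma \cite{JL} reduces the dimension of data by a random linear map, and sparse maps \cite{KN} do so quickly. Applications such as regression need the map to be accurate on a whole subspace. Call a random $m\times n$ matrix $A$ an \emph{$(\eps,\delta,d)$-embedding} if every $d$-dimensional subspace $E\subset\mathbb R^n$ satisfies
\[
\Pb\{(1-\eps)\|x\|^2\le\|Ax\|^2\le(1+\eps)\|x\|^2\ \text{ for all }x\in E\}\ge1-\delta .
\]
We study the Kane--Nelson matrix of Algorithm~\ref{alg}, whose density is $p=s/m$. Skorski's theorem \cite{Sk} says that it is an $(\eps,\delta,1)$-embedding if
\begin{equation}\label{eq:sk}
m\ge\frac{4\log(2/\delta)}{\eps^2\,h(25\eps/p)},\qquad p\le\frac1{30},\qquad \eps\le p\log\frac1{2p},
\end{equation}
where $h(x)=2x^{-2}((1+x)\log(1+x)-x)$ is the Bennett function. The constant $4$ is optimal \cite{BGK}. Our aim is to keep this accuracy for \emph{every} $d$. Throughout, $0<\eps,\delta\le1$ and
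\[
\ell=\log\frac{2d}{\delta},\qquad
\bar\eps=\frac{\bigl(1-\frac1{2\sqrt s}\bigr)^2}{1+3\eps/2}\,\eps,\qquad
\arcosh_+t=\arcosh\max\{t,1\}.
\]
Note that $\bar\eps/\eps\to1$ when $\eps\to0$ and $s\to\infty$.

\begin{theorem}[Bennett-Type Tails on Subspaces]\label{thm:main}
For all $1\le d\le n$ and $1\le s\le m$, the matrix of Algorithm~\ref{alg} is an $(\eps,\delta,d)$-embedding provided that
\begin{equation}\label{eq:main}
\int_0^\infty\arcosh_+\left(\Bigl(\frac{\bar\eps}2-\frac ys\Bigr)\sqrt{\frac{m}{d-1+y}}\right)dy\ \ge\ \ell .
\end{equation}
\end{theorem}

\begin{algorithm}[H]
\caption{The sparse projection of Kane and Nelson}\label{alg}
\KwIn{data dimension $n$, embedding dimension $m$, sparsity $s\le m$.}
\For{$i=1,\dots,n$ independently}{
pick a uniformly random set of $s$ positions in $[m]$\;
let $A_i\in\mathbb R^m$ have independent uniform values $\pm1/\sqrt s$ there and zeros elsewhere\;}
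\Return{$A=[A_1\cdots A_n]$}
\end{algorithm}

\medskip
To read \eqref{eq:main} as a bound on $m$, define $\mu=\mu(d,\delta)>d-1$ by
\begin{equation}\label{eq:mu}
\int_{d-1}^{\mu}\sqrt{1-\frac{d-1}t}\,dt=\ell .
\end{equation}
The integrand lies between $1-\sqrt{(d-1)/t}$ and $1$, so $d-1+\ell\le\mu\le(\sqrt{d-1}+\sqrt\ell)^2$.

\begin{corollary}[Explicit Tradeoffs]\label{cor}
The matrix of Algorithm~\ref{alg} is an $(\eps,\delta,d)$-embedding in each of the following cases.
\begin{enumerate}
\item[(a)] $d=1$ and $m\ge 4\log(2/\delta)\,\bar\eps^{-2}\,h(2\bar\eps/p)^{-1}$. This condition holds whenever \eqref{eq:sk} does.
\item[(b)] For some $B>1$,
\[
m\ge\frac{4B\mu}{\bar\eps^{2}}\quad\text{and}\quad s\ge\frac{2\ell}{\bar\eps\,g(B)},\qquad\text{where }g(B)=\arcosh\sqrt B-\sqrt{1-1/B}.
\]
\end{enumerate}
\end{corollary}

Letting $B\to1$ slowly shows that $m=(4+o(1))\mu/\eps^2$ suffices when $\eps\to0$ and $\eps s/\ell\to\infty$. The next theorem lowers the sparsity further and shows that this dimension is exact.

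\begin{theorem}[Exact Optimal Dimension]\label{thm:opt}\leavevmode
\begin{enumerate}
\item[(a)] For every $\eta\in(0,1)$ there are $C,\eps_0>0$ such that, for all $d$, $\delta\le\frac12$ and $\eps\le\eps_0$, the matrix of Algorithm~\ref{alg} is an $(\eps,\delta,d)$-embedding if
\[
m\ge\frac{(4+\eta)\mu}{\eps^2}\quad\text{and}\quad s\ge\frac C\eps\Bigl(\sqrt\ell+\frac{\ell}{\log K}\Bigr),\qquad\text{where }K=2+\min\Bigl\{\frac1\eps,\frac d\ell\Bigr\}.
\]
\item[(b)] Let $\eps,\delta\to0$ and $n\eps^2/\mu\to\infty$, with $d\ge1$ varying arbitrarily. Then every $(\eps,\delta,d)$-embedding, of any distribution and sparsity, has $m\ge(4-o(1))\mu/\eps^2$.
\end{enumerate}
\end{theorem}

Optimality is claimed for the dimension only. The constants in the sparsity are not optimized.

\subsection{Comparison to Related Works}

The results relate to earlier work as follows; see also Table~\ref{tab}.
\begin{enumerate}
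\item For $d=1$, Corollary~\ref{cor}(a) contains the theorem of \cite{Sk}. The constant inside $h$ drops from $25$ to $2$, and both restrictions on $p$ disappear. The case $d>1$ does not follow from \cite{Sk} by a net argument, which loses the leading constant and needs sparsity of order $d/\eps$ at dimension $O(d/\eps^2)$.

\item For subspaces, Nelson and Nguyen conjectured that $m=O((d+\ell)/\eps^2)$ and $s=O(\ell/\eps)$ suffice \cite{NN13}, and proved that this order of $m$ is necessary \cite{NN14}. After progress in \cite{Co,CDDR,CDD,Tr}, Heidary \cite{He} proved the conjecture for the block variant of the construction, with a constant of about $225^2$ in front of $d/\eps^2$. Corollary~\ref{cor}(b) brings that constant arbitrarily close to $4$ for small $\eps$, at the conjectured order of sparsity. For a concrete instance, $B=4$ allows $m\ge16\mu/\bar\eps^2$ and $s\ge4.5\,\ell/\bar\eps$.

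\item The joint dependence on $d$ and $\delta$ is exact. We have $\mu\sim\ell$ for $d\ll\ell$ and $\mu\sim d$ for $\ell\ll d$, while $\mu\approx2.62\,d$ for large $\ell=d$. In the last case neither $d+\ell$ nor $(\sqrt d+\sqrt\ell)^2$ is the right value. Equation \eqref{eq:mu} encodes the large deviation rate of the top eigenvalue of the Gaussian orthogonal ensemble \cite{BDG}. Theorem~\ref{thm:opt}(b) extends the lower bound of \cite{BGK} from $d=1$ to all $d$.

\item When $\eps\to0$ and $1\ll\ell\ll d$, Theorem~\ref{thm:opt}(a) reaches the dimension $(4+o(1))d/\eps^2$ even with $s=o(\ell/\eps)$.

\item Several tools are borrowed. The reduction to independent entries by a conditional expectation, the three-level operator model and the bound $d+k-1$ in Lemma~\ref{lem:forms} come from Heidary \cite{He}, who also has row-wise estimates like \eqref{eq:row}. We reprove what we need, with a coupling that is asymptotically lossless. Related operator methods appear in \cite{BKNPW}. The new step is Lemma~\ref{lem:area}, which replaces the moment expansion and loses no constant factor. It adapts Davies' device of conjugating a semigroup by exponential weights \cite{Da}.
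\end{enumerate}

\begin{table}[h]
\centering
\resizebox{\linewidth}{!}{
\begin{tabular}{llll}
\toprule
Work & Scope & Dimension $m$ & Sparsity $s$\\
\midrule
\cite{BGK} & lower bound, $d=1$ & $(4-o(1))\ell/\eps^2$ & any\\
\cite{NN14} & lower bound & $\Omega((d+\ell)/\eps^2)$ & any\\
\textbf{this work} & lower bound & $(4-o(1))\mu/\eps^2$ & any\\
\midrule
\cite{KN} & $d=1$ & $O(\ell/\eps^2)$ & $O(\ell/\eps)$\\
\cite{Sk} & $d=1$, small $\eps$ & $(4+\eta)\ell/\eps^2$ & $O_\eta(\ell/\eps)$\\
\cite{Co} & all $d$ & $O(d\ell/\eps^2)$ & $O(\ell/\eps)$\\
\cite{Tr} & lower edge only, complex entries & $16\max\{d,\ell\}/\eps^2$ & $6\ell/\eps$\\
\cite{He} & all $d$, $q=\lceil\log_2(d/\delta)\rceil$ & $\approx225^2(d+2q+1)/\eps^2$ & $\approx225(2q+1)/\eps$\\
\textbf{this work} & all $d$, small $\eps$ & $(4+\eta)\mu/\eps^2$ & $O_\eta((\sqrt\ell+\ell/\log K)/\eps)$\\
\bottomrule
\end{tabular}}
\caption{Bounds for $(\eps,\delta,d)$-embeddings, with $\ell=\log(2d/\delta)$ and $\mu$ as in \eqref{eq:mu}.}\label{tab}
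\end{table}

\section{Preliminaries}

Let the columns of $U\in\mathbb R^{n\times d}$ be an orthonormal basis of the subspace, and let $u_i^T$ be the rows of $U$. Then $\sum_iu_iu_i^T=I$ and $\sum_i\|u_i\|^2=d$. Put $D=d-1$. The columns of $A$ are unit vectors, so the distortion is the operator norm of
\[
X=U^TA^TAU-I=\sum_{i\ne j}\ip{A_i,A_j}\,u_iu_j^T .
\]
The following standard facts are used only for the lower bound.

\begin{lemma}\label{lem:gauss}
Let $G$ be an $m\times d$ standard Gaussian matrix, $m\ge d$.
\begin{enumerate}
\item[(i)] {\rm\cite{DS}} With probability at least $1-2e^{-t^2/2}$, all singular values of $G$ are within $\sqrt d+t$ of $\sqrt m$.
\item[(ii)] {\rm\cite{BY}} If $d\to\infty$ and $d/m\to0$, the empirical spectral law of $(G^TG-mI)/(2\sqrt{md})$ tends in probability to the semicircle law on $[-1,1]$.
\item[(iii)] {\rm\cite{Mu}} The eigenvalues $\lambda_1>\dots>\lambda_d>0$ of $G^TG$ have density proportional to $\prod_{i<j}(\lambda_i-\lambda_j)\prod_j\lambda_j^{(m-d-1)/2}e^{-\lambda_j/2}$.
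\item[(iv)] {\rm\cite[Section 3.2]{dPG}} If $f$ is the norm of a polynomial of degree at most two in $G$ with coefficients in a normed space, then $\|f\|_{L^q}\le C_0q\|f\|_{L^2}$ for $q\ge2$, with $C_0$ absolute.
\end{enumerate}
\end{lemma}

\section{Proof of Theorem~\ref{thm:main}}

\subsection{Step 1: Passing to Independent Entries}

For each column $i$ independently, draw a uniform ordering of $[m]$, independent signs for all positions, and an independent $J\sim\mathrm{Bin}(m,p)$. Let $\sqrt sA_i$ keep the signs at the first $s$ positions, and let $\xi_i$ keep those at the first $J$ positions. Then $A$ has the right law, and the entries $\xi_{ri}$ are independent with $\Pb\{\xi_{ri}=1\}=\Pb\{\xi_{ri}=-1\}=p/2$. Given $A_i$, each position of its support is kept in $\xi_i$ with probability
\[
\kappa=\frac{\E\min\{J,s\}}s=1-\frac{\E|J-s|}{2s}\ge1-\frac1{2\sqrt s},
\]
and the other entries of $\xi_i$ have mean zero. So $\E[\xi_i\mid A]=\kappa\sqrt sA_i$. With $\zeta_{ri}=\xi_{ri}/\sqrt p$, independence of the columns gives
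\begin{equation}\label{eq:couple}
\E[W\mid A]=\kappa^2X,\qquad W=\frac1m\sum_{r=1}^m\sum_{i\ne j}\zeta_{ri}\zeta_{rj}\,u_iu_j^T .
\end{equation}

We regard $W$ as a multiplication operator on the finite-dimensional space $\mathbb C^d\otimes L^2$, where $L^2$ consists of the complex functions of the array $(\zeta_{ri})$. Let $\beta=\sqrt{1/p-1}$. For one variable $\zeta$, the functions $f_0=1$, $f_1=\zeta$, $f_2=(\zeta^2-1)/\beta$ form an orthonormal basis, and
\[
\zeta f_0=f_1,\qquad\zeta f_1=f_0+\beta f_2,\qquad\zeta f_2=\beta f_1 .
\]
Hence multiplication by $\zeta$ equals $a+a^*+\beta b$. Here $a$ sends $f_1$ to $f_0$ and kills $f_0,f_2$, while $b$ swaps $f_1,f_2$ and kills $f_0$. (If $p=1$, drop $f_2$ and put $b=0$.) Note that $a^2=ba=0$.

Call the pairs $(r,i)$ \emph{sites}, and write $a_{ri},b_{ri}$ for these operators acting at one site. Operators at different sites commute. In a product basis vector, a site is \emph{occupied} if its factor is $f_1$ or $f_2$. Let $N_r$ be the diagonal operator counting the occupied sites in row $r$, and let $N=\sum_rN_r$. Finally put
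\[
Q(S,T)=\sum_r\sum_{i\ne j}u_iu_j^T\otimes S_{ri}T_{rj},\qquad\text{so that }Q(S,T)^*=Q(T^*,S^*).
\]
Then $mW=Q(a+a^*+\beta b,\ a+a^*+\beta b)$ is a sum of nine terms.

\subsection{Step 2: Quadratic Forms and the Occupation Number}

For $\phi\in\mathbb C^d\otimes L^2$ write $\phi_i=u_i^T\phi\in L^2$ and $\ip Z=\ip{\phi,Z\phi}$. Since $U$ is an isometry, every operator $Z$ on $L^2$ and all $\chi_j\in L^2$ satisfy
\begin{equation}\label{eq:frame}
\sum_j\|Z\phi_j\|^2=\|Z\phi\|^2,\qquad\Bigl\|\sum_ju_j\otimes\chi_j\Bigr\|^2\le\sum_j\|\chi_j\|^2 .
\end{equation}

\begin{lemma}\label{lem:forms}
Let $\|\phi\|=1$ and $\ip N\le y$. Then $|\ip{Q(S,T^*)}|\le y$ for $S,T\in\{a,b\}$, and
\[
|\ip{Q(a,a)}|\le\sqrt{(D+y)(m+y)},\quad|\ip{Q(b,a)}|\le\sqrt{(D+y)y},\quad|\ip{Q(a^*,a)}|\le D+y .
\]
\end{lemma}

\begin{proof}
For $S,T\in\{a,b\}$ and any $\phi$, Cauchy--Schwarz and \eqref{eq:frame} give
\begin{equation}\label{eq:cross}
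\sum_{i,j}|\ip{T_{rj}\phi_i,S_{ri}\phi_j}|\le\Bigl(\sum_j\|T_{rj}\phi\|^2\Bigr)^{1/2}\Bigl(\sum_i\|S_{ri}\phi\|^2\Bigr)^{1/2}\le\ip{N_r}.
\end{equation}
For $i\ne j$ we have $\ip{\phi_i,S_{ri}T^*_{rj}\phi_j}=\ip{T_{rj}\phi_i,S_{ri}\phi_j}$, so summing over $r$ proves the first claim. Let $M_r\phi=\sum_ia_{ri}^*\phi_i$. Expanding the squares and using \eqref{eq:cross} in the same way gives, for any $\phi$,
\begin{equation}\label{eq:row}
\|M_r\phi\|^2\le\|\phi\|^2+\ip{N_r},\qquad\Bigl\|\sum_ib_{ri}\phi_i\Bigr\|^2\le\ip{N_r}.
\end{equation}

Next let $L_r\phi=\sum_ja_{rj}\phi_j$ and $L\phi=(L_r\phi)_{r\le m}$. Take $\chi=(\chi_r)_{r\le m}$ with $N\chi_r=(k-1)\chi_r$, and expand the squared norm of $L^*\chi=\sum_{r,i}u_i\otimes a^*_{ri}\chi_r$. Pairs of equal sites contribute at most $d\|\chi\|^2$. A pair of distinct sites $(r,i),(r',j)$ contributes
\[
\ip{u_i,u_j}\ip{a_{r'j}\chi_r,a_{ri}\chi_{r'}} .
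\]
This expression is nonnegative for equal sites, so we may sum it over all pairs. With $w_{rr'}=\sum_ju_j\otimes a_{r'j}\chi_r$, Cauchy--Schwarz and \eqref{eq:frame} yield
\[
\|L^*\chi\|^2\le d\|\chi\|^2+\sum_{r,r'}\ip{w_{rr'},w_{r'r}}\le d\|\chi\|^2+\sum_{r,r',j}\|a_{r'j}\chi_r\|^2\le(d+k-1)\|\chi\|^2 .
\]
Since $L$ lowers $N$ by one, it maps distinct eigenspaces of $N$ to orthogonal spaces. Therefore
\begin{equation}\label{eq:L}
\|L\phi\|^2\le D+y .
\end{equation}
Because $a^2=ba=0$, the terms $i=j$ can be added to $Q(a,a)$ and $Q(b,a)$ without changing them. Thus
\[
\ip{Q(a,a)}=\sum_r\ip{M_r\phi,L_r\phi},\qquad\ip{Q(b,a)}=\sum_r\Bigl\langle\sum_ib_{ri}\phi_i,L_r\phi\Bigr\rangle ,
\]
and their bounds follow from \eqref{eq:row} and \eqref{eq:L}. Lastly, $\ip{Q(a^*,a)}=\|L\phi\|^2-\sum_{r,i}\|a_{ri}\phi_i\|^2$ lies in $[-y,D+y]$.
\end{proof}

Up to adjoints, the lemma covers all nine terms of $mW$. Conjugation by $e^{\gamma N/2}$ multiplies $a$ by $e^{-\gamma/2}$ and $a^*$ by $e^{\gamma/2}$, and fixes $b$. Put $v=v(y)=\sqrt{(D+y)/m}$ and recall that $(1+\beta^2)/m=1/s$. For unit $\phi$ with $\ip N\le y$ we obtain
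\begin{equation}\label{eq:H}
|\ip{e^{\gamma N/2}We^{-\gamma N/2}}|\le2v\sqrt{1+\frac ym}\,\cosh\gamma+v^2+4v\sqrt{\frac ys}\,\cosh\frac\gamma2+\frac ys .
\end{equation}
The right side is concave in $y$, since each term is affine or a geometric mean of affine functions.

\subsection{Step 3: The Tail Exponent as an Area}

\begin{lemma}\label{lem:area}
Let $V$ be a positive semidefinite operator on $L^2$ that kills constants. Let $H(y,\gamma)$ be concave in $y\ge0$, with $\partial_yH$ positive and continuous on $(0,\infty)\times[0,\gamma_0]$. Suppose that
\[
|\ip{e^{\gamma V/2}We^{-\gamma V/2}}|\le H(\ip V,\gamma)\qquad\text{for all unit $\phi$ and }0\le\gamma\le\gamma_0 .
\]
If $Y$ is a positive continuous function on $[0,\gamma_0]$ with $H(Y(\gamma),\gamma)\le\kappa^2\eps$, then
\[
\Pb\{\|X\|\ge\eps\}\le2d\exp\Bigl(-\int_0^{\gamma_0}Y(\gamma)\,d\gamma\Bigr).
\]
\end{lemma}

\begin{proof}
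Put $\theta=\kappa^2\eps$, $c(\gamma)=\partial_yH(Y(\gamma),\gamma)$ and $t(\gamma)=\int_\gamma^{\gamma_0}1/c$. By concavity,
\[
H(y,\gamma)\le\theta+c(\gamma)(y-Y(\gamma)).
\]
View a unit vector $x\in\mathbb R^d$ as a constant function, and let
\[
\psi_\gamma=e^{\gamma V/2}e^{t(\gamma)(W-\theta)/2}x .
\]
Taking the quadratic forms at $\phi=\psi_\gamma/\|\psi_\gamma\|$, we have
\[
\frac d{d\gamma}\log\|\psi_\gamma\|^2=\ip V-\frac{\operatorname{Re}\ip{e^{\gamma V/2}We^{-\gamma V/2}}-\theta}{c(\gamma)}\ \ge\ Y(\gamma).
\]
At one end $\psi_{\gamma_0}=x$. At the other, $\|\psi_0\|^2=\E\,x^Te^{t(W-\theta)}x$ with $t=t(0)$. Integrating, and summing over an orthonormal basis of vectors $x$, gives $\E\tr e^{t(W-\theta)}\le d\exp(-\int Y)$. The function $\tr\exp$ is convex on symmetric matrices, so \eqref{eq:couple} and Jensen's inequality give
\[
\Pb\{\lambda_{\max}(X)\ge\eps\}\le\E\tr e^{t(\kappa^2X-\theta)}\le\E\tr e^{t(W-\theta)} .
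\]
The same argument applies to $-W$ and $-X$.
\end{proof}

\subsection{Assembling the Bounds}

Take $V=N$ and let $H$ be the right side of \eqref{eq:H}. If $v\le\eps/2$, then $\sqrt{1+y/m}\le\sqrt{1+v^2}\le1+v/2$. Also $4v\sqrt{y/s}\cosh(\gamma/2)\le y/s+4v^2\cosh\gamma$. Hence, for $v\le\eps/2$,
\[
H(y,\gamma)\le2v(1+3v)\cosh\gamma+\frac{2y}s\le\Bigl(1+\frac{3\eps}2\Bigr)\Bigl(2v\cosh\gamma+\frac{2y}s\Bigr).
\]
It follows that $H\le\kappa^2\eps$ on the region
\[
\mathcal R=\{(y,\gamma):\ y>0,\ \gamma\ge0,\ 2v(y)\cosh\gamma+2y/s\le\bar\eps\},
\]
where $v\le\eps/2$ holds automatically. Integrating first in $\gamma$ shows that the area of $\mathcal R$ is the integral in \eqref{eq:main}. The nonempty sections of $\mathcal R$ at fixed $\gamma$ are intervals $(0,Y(\gamma)]$, with $Y$ continuous on some interval $[0,\gamma_*)$. Apply Lemma~\ref{lem:area} and let $\gamma_0\uparrow\gamma_*$. This gives $\Pb\{\|X\|\ge\eps\}\le2d\,e^{-\operatorname{area}(\mathcal R)}\le\delta$, and Theorem~\ref{thm:main} follows. \qed

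\begin{proof}[Proof of Corollary~\ref{cor}]
Part (a) is a calculation, carried out in Appendix~\ref{app}. For (b), let $\sigma=\bar\eps s/2$. For $y\le\sigma$, the argument of $\arcosh_+$ in \eqref{eq:main} is at least the product of
\[
q_1(y)=\sqrt B\,(1-y/\sigma)\qquad\text{and}\qquad q_2(y)=\sqrt{\mu/(D+y)} .
\]
Direct integration gives $\int_0^\infty\arcosh_+q_1=\sigma g(B)\ge\ell$. As a function of $\mu$, the integral $\int_0^\infty\arcosh_+q_2$ vanishes at $\mu=D$ and has derivative $\int_D^\mu dz/(2\sqrt{\mu(\mu-z)})=\sqrt{1-D/\mu}$. By \eqref{eq:mu} it equals $\ell$. Both factors decrease in $y$, so the intervals $\{q_1\ge1\}$ and $\{q_2\ge1\}$ are nested. On the shorter one the product dominates each factor, so the integral in \eqref{eq:main} is at least $\ell$.
\end{proof}

\section{Proof of Theorem~\ref{thm:opt}(a)}

Here $\ell\ge1$, so $\mu\ge d$. We take $C\ge1$, so $s\ge1/\eps$. For any fixed $K_0$, the case $K\le K_0$ follows from Corollary~\ref{cor}(b) with $B=1+\eta/8$, once $\eps_0$ is small and $C$ is large. We may therefore assume that $K$ is large in terms of $\eta$. The plan is to add to $N$ a penalty for the configurations on which $Q(b,b)$ is large.

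\subsection{Step 1: A Finer Weight}

Let $\lambda=\frac1{10}\log K\ge1$. Call columns $i,j$, possibly equal, \emph{close} if $|\ip{u_i,u_j}|>\lambda^{-2}$. Since $\sum_j\ip{u_i,u_j}^2\le1$, each column is close to at most $\lambda^4$ columns.

Given a set $\omega$ of sites, consider families of rows that each contain exactly two sites of $\omega$. In each row of the family one of the two sites is marked, and no two marked sites may lie in close columns. Let $\nu(\omega)$ be the largest size of such a family, and put
\[
\Delta(\omega)=|\omega|-2\nu(\omega)\ge0 .
\]
We regard $\Delta$ as a diagonal operator by taking $\omega$ to be the set of occupied sites. Changing $\omega$ inside one row changes $\nu$ by at most one. So each summand of $W$ changes $\Delta$ by at most $4$.

Fix $\alpha\in(0,1)$ with $2\cosh\alpha<\sqrt{4+\eta}$, and let $V=\alpha N+\lambda\Delta$. For a unit vector $\phi$ put $y=\ip V/\alpha$. Then $\ip N\le y$ and $\ip\Delta\le y/\lambda$. We claim that
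\begin{equation}\label{eq:bb}
|\ip{Q(b,b)}|\le\sqrt{2y}+2y/\lambda .
\end{equation}
The operators $b_{ri}$ commute and preserve $\omega$. For fixed $\omega$, diagonalizing them splits $Q(b,b)$ into matrices $\sum_r\sum_{i\ne j}\sigma_{ri}\sigma_{rj}u_iu_j^T$, with $|\sigma_{ri}|\le1$ on $\omega$ and $\sigma_{ri}=0$ elsewhere. A row with $k$ occupied sites contributes a difference of two positive semidefinite matrices of norm at most $k$. So the rows outside an optimal family contribute norm at most $\Delta(\omega)$.

The family itself contributes $P_1P_2^T+P_2P_1^T$. Here the $\nu$ columns of $P_1$ are the vectors $\sigma_{ri}u_i$ at its unmarked sites, and those of $P_2$ are the corresponding vectors at its marked sites. We have $\|P_1\|^2\le\nu$, and the row sums of $P_2^TP_2$ give $\|P_2\|^2\le1+\nu/\lambda^2$. The total norm is thus at most $\Delta(\omega)+\sqrt{2|\omega|}+|\omega|/\lambda$. Jensen's inequality now gives \eqref{eq:bb}.

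\subsection{Step 2: The Main Term Nearly Preserves the Penalty}

Let $F_r$ project onto the configurations in which row $r$ is unoccupied. Let $G_{rj}$ project onto those in which $j$ is close to the column of an occupied site outside row $r$. It commutes with all operators of row $r$. Write $Q(a,a)=Q_0+Q_1$, where
\[
Q_0=\sum_r\sum_{i\ne j}u_iu_j^T\otimes F_r(1-G_{rj})a_{ri}a_{rj}.
\]
A summand of $Q_0$ empties a row with exactly two occupied sites. That row, marked at $j$, can be added to any family of the remaining configuration. So the summand lowers $|\omega|$ by two and $\nu$ by exactly one. Hence $Q_0$ commutes with $\Delta$.

For the remainder, let $L'_r\phi=\sum_jG_{rj}a_{rj}\phi_j$. As $a^2=0$,
\[
\ip{Q_1}=\sum_r\ip{M_r(1-F_r)\phi,L_r\phi}+\sum_r\ip{M_rF_r\phi,L'_r\phi}.
\]
By \eqref{eq:row} we have $\|M_r(1-F_r)\phi\|^2\le2\ip{N_r}$ and $\|M_rF_r\phi\|^2\le1$. To bound $L'=(L'_r)_r$, take $\chi$ with $N\chi_r=k\chi_r$. Using \eqref{eq:frame}, expanding the square and commuting distinct sites, we get
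\[
\|L'^*\chi\|^2\le\sum_j\Bigl\|\sum_ra^*_{rj}G_{rj}\chi_r\Bigr\|^2\le\sum_{r,j}\|G_{rj}\chi_r\|^2+\sum_{r,r',j}\|a_{r'j}G_{rj}\chi_r\|^2\le(\lambda^4+1)k\|\chi\|^2 .
\]
The last step uses $\sum_jG_{rj}\le\lambda^4N$ and the fact that $G_{rj}$ and $a^*_{r'j}a_{r'j}$ are commuting projections. As for \eqref{eq:L}, it follows that $\|L'\phi\|^2\le2\lambda^4y$. Therefore
\begin{equation}\label{eq:Q1}
|\ip{Q_1}|/m\le\sqrt2\,v^2+\lambda^2\sqrt{2y/m}.
\end{equation}

\subsection{Assembling the Bounds}

Write $W=W_0+R$, where $W_0=(Q_0+Q_0^*+\beta^2Q(b,b))/m$ commutes with $\Delta$. Fix $\gamma\in[0,1]$ and let $\tilde R=e^{\gamma\alpha N/2}Re^{-\gamma\alpha N/2}$. Lemma~\ref{lem:forms} and \eqref{eq:Q1} give, with an absolute constant $C_1$,
\[
|\ip{\tilde R}|\le C_1\mathcal E(y),\qquad\mathcal E(y)=v^2+v\sqrt{y/s}+\lambda^2\sqrt{y/m}.
\]
We have $\tilde R=\sum_{|k|\le4}\tilde R_k$, where
\[
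\tilde R_k=\frac1{2\pi}\int_0^{2\pi}e^{-\mathrm ikt}e^{\mathrm it\Delta}\tilde Re^{-\mathrm it\Delta}\,dt
\]
is the part that changes $\Delta$ by $k$. The vectors $e^{-\mathrm it\Delta}\phi$ have the same value of $y$ as $\phi$, so $|\ip{\tilde R_k}|\le C_1\mathcal E(y)$ too. Conjugation by $e^{\gamma\lambda\Delta/2}$ multiplies $\tilde R_k$ by $e^{\gamma\lambda k/2}\le K^{1/5}$. We bound $W_0$ by \eqref{eq:bb} and $|\ip{Q_0}|\le|\ip{Q(a,a)}|+|\ip{Q_1}|$. Altogether, with $C_2$ absolute,
\[
|\ip{e^{\gamma V/2}We^{-\gamma V/2}}|\le2v\sqrt{1+\frac ym}\,\cosh\alpha+\frac{\sqrt{2y}+2y/\lambda}s+C_2K^{1/5}\mathcal E(y).
\]
As a function of $\ip V=\alpha y$, the right side meets the conditions on $H$ in Lemma~\ref{lem:area}. Evaluate it at $\ip V=\ell$, letting $K\to\infty$ and allowing implied constants to depend on $\eta$. Both $\eps$ and $\ell/d$ are $O(1/K)$, so
\[
v\le\frac{(1+o(1))\eps}{\sqrt{4+\eta}},\qquad\frac ym=O\Bigl(\frac{\eps^2}K\Bigr),\qquad\frac ys=O\Bigl(\frac{\log K}K\Bigr),\qquad\mathcal E(y)=O\Bigl(\frac{\eps\log^2K}{\sqrt K}\Bigr).
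\]
The right side is therefore at most
\[
\Bigl(\frac{2\cosh\alpha}{\sqrt{4+\eta}}+O(1/C)+o(1)\Bigr)\eps .
\]
Since $\kappa\to1$, this is below $\kappa^2\eps$ for all large $C$ and $K$. Lemma~\ref{lem:area} with $\gamma_0=1$ and $Y\equiv\ell$ finishes the proof. \qed

\section{Proof of Theorem~\ref{thm:opt}(b)}

Suppose the claim fails. After passing to a subsequence and adding zero rows, we have embeddings $A$ with $m=\lfloor4\tau^2\mu/\eps^2\rfloor$ for a fixed $\tau\in(0,1)$, and $d/\mu\to\rho\in[0,1]$. Note that $\mu\to\infty$ and $\mu/m\to0$.

\subsection{Step 1: Reduction to a Wishart Matrix}

Let $\Gamma$ be an $n\times d$ matrix of independent $N(0,1/n)$ entries, independent of $A$. By Lemma~\ref{lem:gauss}(i) and $n\eps^2/\mu\to\infty$, we have $\|\Gamma^T\Gamma-I\|=o(\eps)$ with probability at least $1-\delta$. Apply the embedding property to the range of $\Gamma$. With probability at least $1-2\delta$,
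\[
f:=\|\Gamma^TA^TA\Gamma-I\|\le\eps'=(1+o(1))\eps .
\]
Fix a realization of $A$ for which this holds with probability at least $1-2\delta$ over $\Gamma$. By the singular value decomposition, $f$ is distributed as $\|G^T\Lambda G-I\|$, where $G$ is an $m\times d$ standard Gaussian matrix and $\Lambda\ge0$ is diagonal.

Since $\E f^2\le\eps'^2+\sqrt{2\delta}\,\|f\|_{L^4}^2$ and $\delta\to0$, Lemma~\ref{lem:gauss}(iv) gives $\|f\|_{L^2}\le2\eps$ eventually. Using it again with $q=\log(1/\delta)$,
\[
\E(f-\eps')_+\le\|f\|_{L^q}(2\delta)^{1-1/q}=O(\eps\,\delta\log(1/\delta)).
\]
The left side is convex in $\Lambda$ and invariant under permutations of its diagonal. So the same bound holds with $f$ replaced by $f_0=\|\frac cmG^TG-I\|$, where $c=\tr\Lambda$.

Write the eigenvalues of $G^TG$ as $m+2\sqrt{m\mu}\,z_j$ with $z_1\ge\dots\ge z_d$, and fix any $\tau'\in(\tau,1)$. We have $2\sqrt{\mu/m}\ge\eps/\tau$. Hence $f_0\ge\eps\tau'/\tau$ if $c\ge1$ and $z_1>\tau'$, and also if $c\le1$ and $z_d<-\tau'$. Markov's inequality gives
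\begin{equation}\label{eq:small}
\min\bigl\{\Pb\{z_1>\tau'\},\ \Pb\{z_d<-\tau'\}\bigr\}=O(\delta\log(1/\delta)).
\end{equation}

\subsection{Step 2: Moving One Eigenvalue}

This step follows the large deviation argument of \cite{BDG}. By Lemma~\ref{lem:gauss}(i) and (ii), there are events $\Omega$ of probability tending to one on which $z_1\to\sqrt\rho$ and $z_d\to-\sqrt\rho$. If $\rho>0$, we may also require that on $\Omega$ the empirical law of the $z_j$ tends to the semicircle law on $[-\sqrt\rho,\sqrt\rho]$. For $\rho=1$ this already contradicts \eqref{eq:small}.

Let $\rho<1$, and fix $\max\{\tau,\sqrt\rho\}<\tau'<x<1$. By Lemma~\ref{lem:gauss}(iii), the $z_j$ have density proportional to $\prod_{i<j}(z_i-z_j)\prod_jw(z_j)$. Since $\mu/m\to0$, Taylor expansion gives $\log(w(z)/w(0))=-\mu z^2+o(\mu)$ uniformly for bounded $z$.

The shift $z_1\mapsto z_1+x-\sqrt\rho$ preserves volume and order, and eventually maps $\Omega$ into $\{z_1>\tau'\}$. On $\Omega$ it changes $\log w(z_1)$ by $-\mu(x^2-\rho+o(1))$. It increases the logarithm of the product of differences by
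\[
\int_{z_1}^{z_1+x-\sqrt\rho}\sum_{j\ge2}\frac{dt}{t-z_j}\ \ge\ \mu\int_{\sqrt\rho}^x2\bigl(t-\sqrt{t^2-\rho}\bigr)\,dt-o(\mu).
\]
For $\rho=0$ this holds because the left side is nonnegative. For $\rho>0$ it follows from Fatou's lemma, as the semicircle law has Stieltjes transform $2(t-\sqrt{t^2-\rho})/\rho$. Therefore
\[
\Pb\{z_1>\tau'\}\ge e^{-\mu(\mathcal I(x)+o(1))},\qquad\mathcal I(x)=\int_{\sqrt\rho}^x2\sqrt{t^2-\rho}\,dt .
\]
Shifting $z_d$ downwards gives the same bound for $\Pb\{z_d<-\tau'\}$. The shifted eigenvalue stays positive because $\mu/m\to0$.

On the other hand, \eqref{eq:mu} and $\log(2d)=o(\mu)$ give
\[
\frac{\log(1/\delta)}\mu\to\int_\rho^1\sqrt{1-\rho/t}\,dt=\mathcal I(1)>\mathcal I(x).
\]
This contradicts \eqref{eq:small}. \qed

\begin{thebibliography}{99}\small
\bibitem{BY} Z.~D. Bai, Y.~Q. Yin. Convergence to the semicircle law. \emph{Ann. Probab.} 16, 1988.
\bibitem{BKNPW} A.~S. Bandeira, D. Kunisky, P. Nizi\'c-Nikolac, L. Pesenti, R. Wang. Matrix concentration and equivalent operators on Fock spaces. arXiv:2610.01982, 2026.
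\bibitem{BDG} G. Ben Arous, A. Dembo, A. Guionnet. Aging of spherical spin glasses. \emph{Probab. Theory Related Fields} 120, 2001.
\bibitem{BGK} M. Burr, S. Gao, F. Knoll. Optimal bounds for Johnson--Lindenstrauss transformations. \emph{JMLR} 19, 2018.
\bibitem{CDD} S. Chenakkod, M. Derezi\'nski, X. Dong. Optimal subspace embeddings: resolving Nelson--Nguyen conjecture up to sub-polylogarithmic factors. arXiv:2508.14234, 2025.
\bibitem{CDDR} S. Chenakkod, M. Derezi\'nski, X. Dong, M. Rudelson. Optimal embedding dimension for sparse subspace embeddings. \emph{STOC} 2024.
\bibitem{Co} M.~B. Cohen. Nearly tight oblivious subspace embeddings by trace inequalities. \emph{SODA} 2016.
\bibitem{DS} K.~R. Davidson, S.~J. Szarek. Local operator theory, random matrices and Banach spaces. \emph{Handbook of the Geometry of Banach Spaces I}, 2001.
\bibitem{Da} E.~B. Davies. Explicit constants for Gaussian upper bounds on heat kernels. \emph{Amer. J. Math.} 109, 1987.
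\bibitem{dPG} V.~H. de la Pe\~na, E. Gin\'e. \emph{Decoupling: From Dependence to Independence}. Springer, 1999.
\bibitem{He} D. Heidary. SparseStack is an optimal oblivious subspace embedding. arXiv:2609.02978, 2026.
\bibitem{JL} W.~B. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemp. Math.} 26, 1984.
\bibitem{KN} D.~M. Kane, J. Nelson. Sparser Johnson--Lindenstrauss transforms. \emph{J. ACM} 61, 2014.
\bibitem{Mu} R.~J. Muirhead. \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.
\bibitem{NN13} J. Nelson, H.~L. Nguyen. OSNAP: faster numerical linear algebra algorithms via sparser subspace embeddings. \emph{FOCS} 2013.
\bibitem{NN14} J. Nelson, H.~L. Nguyen. Lower bounds for oblivious subspace embeddings. \emph{ICALP} 2014.
\bibitem{Sk} M. Skorski. Accurate analysis of sparse random projections (also titled \emph{Modern analysis of sparse random projections}). arXiv:2407.14518, 2024.
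\bibitem{Tr} J.~A. Tropp. Comparison theorems for the extreme eigenvalues of a random symmetric matrix. arXiv:2603.04365, 2026.
\end{thebibliography}

\appendix
\section{Recovering the Bennett Function}\label{app}

We prove Corollary~\ref{cor}(a). Let $d=1$ and $k=2/s$. The integral in \eqref{eq:main} vanishes at $\bar\eps=0$. Let $y_1<y_2$ be the roots of $(\bar\eps-ky)^2-4y/m$, so that $y_1+y_2=(2k\bar\eps+4/m)/k^2$ and $\sqrt{y_1y_2}=\bar\eps/k$. The derivative of the integral in $\bar\eps$ is
\[
\int_0^{y_1}\frac{dy}{k\sqrt{(y_1-y)(y_2-y)}}=\frac1k\log\frac{\sqrt{y_2}+\sqrt{y_1}}{\sqrt{y_2}-\sqrt{y_1}}=\frac{\log(1+km\bar\eps)}{2k}.
\]
Hence the integral equals $\frac14m\bar\eps^2h(2\bar\eps/p)$, which proves the first assertion.

Now assume \eqref{eq:sk}, and put $u=\eps/p$ and $t=\bar\eps/\eps\le1$. Taylor's formula gives
\[
h(x)=2\int_0^1\frac{1-w}{1+xw}\,dw .
\]
So $h$ is decreasing, and it suffices to show that $t^2h(2u)\ge h(25u)$. Convexity of $w\mapsto1/(1+xw)$ gives
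\[
1-\frac x3\le h(x)\le1-\frac x{3(1+x)} .
\]
After the substitution $w=e^{w'}$, Pr\'ekopa's theorem (marginals of log-concave functions are log-concave) shows that $z\mapsto h(e^z)$ is log-concave. Thus $r(u)=h(25u)/h(2u)$ is nonincreasing. Direct evaluation gives $r(1/4)<0.49$ and $r(1)<0.3$.

From \eqref{eq:sk} we get $m\eps^2\ge4\log2$, hence $s^{-1/2}\le0.61\,u\sqrt p$. Also $t\ge(1-s^{-1/2})/(1+3\eps/2)$. With $p\le1/30$ this gives $t\ge1-u/6$. Since $u\le\log(1/2p)$, we have $u\sqrt p\le1/2$ and $\eps\le0.1$, which gives $t\ge0.6$ as well. There are three cases.
\begin{enumerate}
\item If $u\le1/4$, then $t^2h(2u)\ge(1-u/3)(1-2u/3)\ge1-u\ge h(25u)$.
\item If $1/4\le u\le1$, then $t^2\ge25/36>r(u)$.
\item If $u\ge1$, then $t^2\ge0.36>r(u)$.
\end{enumerate}
In each case \eqref{eq:sk} implies the condition of Corollary~\ref{cor}(a). \qed

\end{document}
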